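\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\score}{Score}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Nonlinearity Helps: Identifying Scalar Reaction--Diffusion Lattices of Dimension at Least Three from One Randomly Started Trajectory Takes $e^{\Theta(\sqrt{\log d})}$ Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
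We study how much data is needed to recover every term of a sparse polynomial ODE in $d$ variables from one trajectory of fixed length. The sparsity, degree, connectivity and solution are bounded, and the nonzero coefficients are of order one. The initial state is uniform on a cube, and the snapshots carry Gaussian noise of fixed variance.
For scalar reaction--diffusion systems with a nonlinear reaction, on periodic lattices of dimension at least three or on random regular graphs of degree at least four, $\exp(\Theta(\sqrt{\log d}))$ snapshots are necessary and sufficient. No coupled system in our class has a smaller order. Every coupled linear system and every one-dimensional chain needs $\exp(\Omega(\sqrt{\log d\,\log\log d}))$ snapshots, and this larger order suffices for all systems that satisfy a path condition.
The lower bounds hold for each individual system, even when it is known up to a relabeling of its variables. The upper bounds are attained by the exhaustive score search of Cho et al.\ in weak form, with the number of terms read from the largest jump of a regularized score. We assume no chaos, mixing, forcing or incoherence. The main tool is a small-ball estimate for sparse polynomials along a nonlinear flow.
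\end{abstract}

\textbf{MSC codes}
37M10, 62J99, 65L09, 93B30

\textbf{Keywords}
SINDy, System Identification, Best Subset Selection, Lattice Dynamics, Small-Ball Probability, Metric Entropy

\section{Introduction}\label{sec:intro}
Sparse Identification of Nonlinear Dynamics (SINDy) looks for a governing equation among the short linear combinations of a dictionary \cite{BPK}. Its usual solver, Sequential Threshold Least Squares (STLS), discards terms by the size of their coefficients \cite{BPK,ZS}. Cho, Amaral, Klishin, Oishi and Brunton \cite{Cho} instead rank sub-dictionaries by a projected reconstruction error, the score. They observe that the best score jumps when a true term is removed. In their noisy ODE tests the greedy search loses this pattern and the exhaustive search is preferred. They leave open an automatic choice of the sparsity level and an analysis of the scores under noise.

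The difficulty is that the dictionary is generated by the unknown system. Along one trajectory, all columns are analytic functions of a single time variable. With $d$ state variables, some true term is therefore within $e^{-cd}$ of the span of the other columns (Proposition \ref{prop:full}). Guarantees that use the conditioning of the whole dictionary then ask for exponentially small noise. Even three columns may be exactly dependent, as happens in the pitchfork experiment of \cite{Cho} (Remark \ref{rem:pitchfork}).

In this paper, we show that coupling rules out short relations, in a quantitative form, and that a nonlinear reaction improves the bound. Consider the pitchfork equation of \cite{Cho}, coupled by diffusion on a periodic lattice:
\begin{equation}\label{eq:AC}
\dot x_z=\mu x_z-x_z^3+\alpha\sum_{w\sim z}(x_w-x_z),\qquad z\in(\Z/L\Z)^N,\quad d=L^N .
\end{equation}
Here $\mu$, $\alpha>0$ and $N$ are fixed. The observer sees one randomly started trajectory on a fixed time interval and does not know which variables are neighbors. Let $m^*$ be the number of noisy snapshots needed to find all terms of all equations. We prove the following as $d\to\infty$.

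\begin{center}
\begin{tabular}{ll}
\toprule
System & Order of $\log m^*$\\
\midrule
\eqref{eq:AC} with $N\ge3$ & $\sqrt{\log d}$\\
\eqref{eq:AC} with $N=1$ & $\sqrt{\log d\,\log\log d}$\\
\eqref{eq:AC} without the cubic term, any $N$ & $\sqrt{\log d\,\log\log d}$\\
\bottomrule
\end{tabular}
\end{center}

In each case there are far fewer snapshots than variables. The first order is the limit set by the metric entropy of bounded analytic functions. It is lost if either the nonlinearity is removed or the lattice is made one-dimensional.

\subsection{Related work}
The closest recovery theorem is due to Schaeffer, Tran and Ward \cite{STW}. They recover quadratic systems with $k$ terms per equation from short bursts started at independent random states. Each equation needs a number of bursts of order $k\log d$. They report that a single burst often suffices in experiments, and they leave a theory for this to future work. Tran and Ward \cite{TW} treat one long trajectory of a chaotic system. Sparse linear systems can be learned from one trajectory under random forcing \cite{BIM,FMS}. For high-dimensional additive ODEs, Chen, Shojaie and Witten \cite{CSW} prove selection consistency under assumed conditions on the Gram matrix of the trajectory. We derive the needed Gram bounds from the equation.

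Noise-free identifiability from one trajectory is studied in \cite{Shu,CBK,BHOT}. The ill-conditioning of trajectory dictionaries is documented in \cite{FMJ}. The guarantees for backward selection in \cite{CB,AG,Cho} need a dictionary of full rank and depend on its conditioning. To our knowledge, none of these works gives the dependence on $d$ of the data needed from one unforced trajectory.

Several of our tools have classical sources. The entropy orders $\log^2(1/\eps)$ for analytic functions and $\log^2(1/\eps)/\log\log(1/\eps)$ for functions of exponential type are in \cite{KT}. The same orders occur in small deviations of smooth Gaussian processes \cite{AILZ}. The factorial decay of influence along a lattice goes back to \cite{LR,MPPT}. Removing one exposed variable at a time resembles the infection argument of \cite{BG}. Estimating a determinant of monomials through monic polynomials is the idea behind Zaharjuta's formula for the transfinite diameter \cite{Zah}.

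\subsection{Contributions and Paper Structure}
All results concern the systems of Assumption 1 below.
\begin{enumerate}[(i)]
\item Under a fan condition or a path condition on the coupling, we bound the probability that a sparse polynomial stays small along the trajectory. This bounds all sparse singular values of the dictionary from below (Theorem \ref{thm:ball}).
\item Under the same conditions, the jump in the exhaustive score survives noise in the states, and an explicit rule locates it (Theorem \ref{thm:esr}).
\item We prove lower bounds for every individual system (Theorem \ref{thm:lower}). They match the upper bounds, up to a constant in the exponent, under the fan condition. They also match for affine systems and chains under the path condition (Corollary \ref{cor:main}).
\end{enumerate}

{\bf Paper Structure.}
Section \ref{sec:back} fixes the model, and Section \ref{sec:method} describes the selection rule. Section \ref{sec:theory} states the theorems. Section \ref{sec:ex} verifies their hypotheses for standard systems, and Section \ref{sec:concl} lists limitations. The proofs are in Appendix \ref{app}.

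\section{Background}\label{sec:back}
In this section, we specify the systems, the data and the regression problem.

\subsection{Notation}
We write $[d]=\{1,\dots,d\}$ and $\partial_v=\partial/\partial x_v$. The dictionary consists of all monomials $x^a$ of degree at most $p$ in $d$ variables, and it has $n\le(d+1)^p$ items. A vector is $k$-sparse if it has at most $k$ nonzero entries. For a matrix $D$, the submatrix with columns in $S$ is $D_S$, and $\Proj_D$ is the orthogonal projection onto the column space. On $\R^M$ we use the normalized norm $\|y\|^2=M^{-1}\sum_ly_l^2$. The Lie derivative along $f$ is $\Lie=\sum_if_i\partial_i$.

We fix integers $k,p\ge1$ and $B\ge2$, and real numbers $\kappa,\rho\in(0,1]$ and $T,\sigma>0$. The constants $c,C>0$ depend only on these parameters and may change from line to line. {\it All statements are for $d$ larger than such a constant.} We put
\[
s=2kp,\qquad R=\lfloor(\log d)^{2/3}\rfloor .
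\]

\subsection{Systems and data}
\noindent{\bf Assumption 1.} The system $\dot x=f(x)$ on $\R^d$ satisfies the following.
\begin{enumerate}[(a)]
\item $f_i=\sum_{a\in S_i}c_{i,a}x^a$ has degree at most $p$, with $|S_i|\le k$ and $0<|c_{i,a}|\le B$.
\item Every $f_i$ contains a variable other than $x_i$. Every variable occurs in at most $B$ of the $f_i$.
\item The state $x(0)$ is uniform on a cube $\Omega=x^*+[-\rho,\rho]^d$. All solutions that start in $\Omega$ stay in $[-B,B]^d$ for $0\le t\le T$.
\end{enumerate}
The coefficients are not random. We put $\beta=\min\{1,\min_{i,a\in S_i}|c_{i,a}|\}$.

We consider two kinds of data. {\it Data of accuracy $\nu$} is any measurable curve $\hat x$ with $\sup_{t\in[0,T]}\|\hat x(t)-x(t)\|_\infty\le\nu$. {\it Gaussian snapshots} are the $m$ vectors $x(lT/m)+\sigma\eta_l$, $0\le l<m$, where the $\eta_l$ are standard Gaussian vectors, independent of each other and of $x(0)$.

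\subsection{Weak-SINDy}
We use the weak formulation of \cite{MB} with $M$ test functions. Let $\varphi(t)=30t^2(1-t)^2$ on $[0,1]$, extended by zero, and let $\varphi_l(t)=\frac MT\varphi(\frac{Mt}T-l)$ for $0\le l<M$. Each $\varphi_l$ has integral one. The dictionary matrix and the target for the $i$th equation are
\begin{equation}\label{eq:weak}
D_{l,a}=\int_0^T\varphi_l(t)\,\hat x(t)^a\,dt,\qquad y_l=-\int_0^T\dot\varphi_l(t)\,\hat x_i(t)\,dt .
\end{equation}
Thus the noise enters both $D$ and $y$. If $\hat x=x$, integration by parts gives $y=Dc_i$ with $c_i=(c_{i,a})_a$.

\section{Scoring-Based Dictionary Selection}\label{sec:method}
In this section, we recall the score and add a rule for the sparsity level.

\subsection{Score}
Following \cite{Cho}, the score of discarding all items outside $S$ is
\[
\score(D\setminus D_S;D,y)=\frac{\|(\Proj_D-\Proj_{D_S})y\|}{\|y\|}\in[0,1].
\]
STLS and the Greedy Backward Stepwise Regressor (GBSR) of \cite{Cho} begin by testing one item against all the others. That first step is fragile on every trajectory.

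\begin{proposition}\label{prop:full}
Suppose Assumption 1, and let $\hat x=x$. For every $x(0)\in\Omega$ and every $M$, there are an equation $i$ and a true term $a\in S_i$ such that both the column of $a$ and the target $y$ lie within $e^{-cd}$ of the span of the other columns. If $D$ has full column rank, some perturbation of $y$ of size at most $2e^{-cd}$ makes GBSR, and STLS with any positive threshold, delete $a$ in the first step.
\end{proposition}

\subsection{Exhaustive Stepwise Regressor}
The Exhaustive Stepwise Regressor (ESR) of \cite{Cho} minimizes the score at each sparsity level. We index it by the number of items that are kept:
\begin{equation}\label{eq:esr}\tag{ESR}
\Theta_j=\min_{|S|=j}\score(D\setminus D_S;D,y),\qquad j=0,\dots,k .
\end{equation}
We return a minimizer at the level with the largest regularized jump:
\begin{equation}\label{eq:jump}
\hat k=\mathop{\rm arg\,max}_{1\le j\le k}\ \frac{\Theta_{j-1}+M^{-1/2}}{\Theta_j+M^{-1/2}} .
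\end{equation}
The rule uses only $M$ and the upper bound $k$. It takes $O(n^k)$ least-squares fits per equation.

\begin{remark}\label{rem:pitchfork}
Some hypothesis on the system is needed. The pitchfork experiment of \cite{Cho} has $\dot x=x/2-x^3$, $\dot y=-y$ and initial state $(-3/2,1)$. Solving for $x^{-2}$ gives
\[
1-2x^2+\tfrac{14}9x^2y=0
\]
along the trajectory. The spurious terms $1.766-3.531x^2+2.747x^2y$ reported there are, up to rounding, a multiple of this relation. With a quartic dictionary, the sparser and incorrect equation $\dot x=-\frac79x^3y$ fits the same data exactly.
\end{remark}

\section{Theoretical results: Score and noise}\label{sec:theory}
In this section, we state two conditions on the coupling and the results that follow from them.

\subsection{Fans and paths}
Draw an edge $u\to v$ when $v\ne u$ and $x_v$ occurs in $f_u$. The edge is {\it strong} if $|\partial_vf_u|\ge\kappa$ on $\Omega$. Let $\dist(U,v)$ be the length of a shortest directed path from the set $U$ to $v$. We call $f$ a {\it reaction--diffusion network} if
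\begin{equation}\label{eq:rd}
f_i=\phi_i(x_i)+\sum_{v\ne i}A_{iv}x_v,\qquad \phi_i(z)=b_iz^{q+1}+(\text{lower powers}),\quad |b_i|\ge\kappa,
\end{equation}
with a common integer $q\ge1$. We set $A_{ii}=0$. For $g\in\R^U$, the leading influence of $x_v$ on $\sum_{w\in U}g_wx_w$ is
\[
\pi_v(g)=\sum_{w\in U}g_w\,\big(A^{\dist(U,v)}\big)_{wv}.
\]

\noindent$\bullet$ {\bf Fan condition (F).} The system has the form \eqref{eq:rd}. For every nonempty $U\subset[d]$ with $|U|\le s$ and every integer $r\in[B,R]$, there are $u\in U$ and a set $V$ of at most $Br^2$ vertices such that
\begin{itemize}
\item[--] $2\le\dist(U,v)\le r/\log r$ for all $v\in V$;
\item[--] for every $g\in\R^U$, at least $r^2$ vertices $v\in V$ satisfy $|\pi_v(g)|\ge e^{-r}|g_u|$.
\end{itemize}

\noindent$\bullet$ {\bf Path condition (P).} For every nonempty $U\subset[d]$ with $|U|\le s$, there is a path $v_0\to\cdots\to v_R$ of strong edges that is the unique shortest path from $U$ to $v_R$.

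\medskip
Both conditions concern the equation, and neither refers to its solutions. They are verified in Section \ref{sec:ex}. The associated scales are
\[
H_{\rm F}=\sqrt{\log d},\qquad H_{\rm P}=\sqrt{\log d\,\log\log d}.
\]

\subsection{Sparse relations along a trajectory}
\begin{theorem}\label{thm:ball}
Suppose Assumption 1 and one of {\rm(F)} and {\rm(P)}. Let $H$ be $H_{\rm F}$ or $H_{\rm P}$ accordingly.
\begin{enumerate}[(i)]
\item Let $P$ be a polynomial of degree at most $p$ in at most $s$ variables, whose largest coefficient has modulus one. For $C\le h\le R$,
\[
\Prob\Big(\max_{0\le t\le T}|P(x(t))|\le e^{-h}\Big)\le
\begin{cases}\exp(-ch^2)&\text{under {\rm(F)}},\\ \exp(-ch^2/\log h)&\text{under {\rm(P)}}.\end{cases}
\]
\item With probability at least $1-1/d$, every $2k$-sparse $\xi\in\R^n$ satisfies
\begin{equation}\label{eq:sv}
\Big(\frac1T\int_0^T\Big|\sum_a\xi_a\,x(t)^a\Big|^2dt\Big)^{1/2}\ge e^{-CH}\|\xi\|_\infty .
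\end{equation}
\end{enumerate}
\end{theorem}

The two rates have different origins. Along a path, the $j$th Taylor coefficient of $P(x(t))$ reveals one new variable, with a weight of about $1/j!$. At accuracy $e^{-h}$ this gives about $h/\log h$ usable coefficients. In a fan, the nonlinearity makes the Taylor coefficients behave like power sums of many nearby variables. Their weights decay only geometrically, so about $h$ coefficients are usable. The main work is to show that the lower-order terms cannot make these power sums degenerate on a large set (Lemma \ref{lem:vol}).

\subsection{Data pattern under noise}
\begin{theorem}\label{thm:esr}
Suppose the setting of Theorem \ref{thm:ball}. There is a constant $C_0\ge1$ such that, on the event \eqref{eq:sv}, the following hold for all equations $i$ and all data of accuracy $\nu$.
\begin{enumerate}[(i)]
\item If $M\ge e^{C_0H}$ and $M\nu\le\beta e^{-C_0H}$, then $S_i$ is the unique minimizer in \eqref{eq:esr} at level $|S_i|$. The least-squares coefficients on $S_i$ have error at most $e^{C_0H}M\nu$.
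\item If $M\ge\beta^{-4}e^{C_0H}$ and $\nu\le M^{-2}$, then in addition $\hat k=|S_i|$.
\end{enumerate}
Moreover, suppose that $m\ge\beta^{-32}e^{9C_0H}$ Gaussian snapshots are given. Let $\hat x$ be their piecewise constant average over $\lceil m^{1/3}\rceil$ equal time intervals, and let $M=\lfloor m^{1/8}\rfloor$. Then \eqref{eq:jump} returns all the supports $S_1,\dots,S_d$ with probability at least $1-2/d$.
\end{theorem}

In (i), the tolerated noise is proportional to the smallest coefficient, so a small bifurcation parameter costs only its own size. The matrix $D$ may have far fewer rows than columns.

\subsection{Limits for every method}
We call $f$ a {\it chain} if, for some cyclic numbering of the variables, $f_i$ involves only $x_{i-B},\dots,x_{i+B}$. A {\it relabeling} permutes the names of the variables in the equations, the initial state and the data.

\begin{theorem}\label{thm:lower}
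Suppose Assumption 1. Let $H=H_{\rm P}$ if $f$ is affine or a chain, and let $H=H_{\rm F}$ otherwise. Fix any $x(0)\in\Omega$ and apply a uniformly random relabeling. Consider any procedure, which may know $f$ and $x(0)$ but not the relabeling. Given $m\le e^{cH}$ Gaussian snapshots, it finds all the relabeled supports with probability at most $Ce^{-cH/2}$. The same holds for suitable data of accuracy $e^{-cH}$.
\end{theorem}

Let $m^*$ be the least number of Gaussian snapshots for which some procedure finds all supports with probability at least $1/2$ under every relabeling. Here the probability is over the initial state and the noise. Our procedure does not use the labels, and Theorem \ref{thm:lower} can be averaged over $x(0)$. This gives the main result.

\begin{corollary}\label{cor:main}
Suppose Assumption 1 and $\beta\ge\kappa$.
\begin{enumerate}[(i)]
\item Under {\rm(F)}, we have $c\sqrt{\log d}\le\log m^*\le C\sqrt{\log d}$.
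\item If $f$ is affine or a chain, then $\log m^*\ge c\sqrt{\log d\,\log\log d}$.
\item Under {\rm(P)}, we have $\log m^*\le C\sqrt{\log d\,\log\log d}$.
\end{enumerate}
\end{corollary}

\section{Examples}\label{sec:ex}
In this section, we check the two conditions for standard networks.

\begin{proposition}\label{prop:ex}
Suppose Assumption 1. The following hold after increasing $B$ by a constant if necessary.
\begin{enumerate}[(i)]
\item Let $f$ be a reaction--diffusion network on $(\Z/L\Z)^N$ with $N\ge3$. Suppose that $A$ is $\alpha$ times the nearest-neighbor adjacency matrix, with $|\alpha|\ge\kappa$. Then {\rm(F)} holds.
\item Suppose that every edge is strong and its reverse is also an edge. Suppose that the resulting undirected graph has minimum degree at least four, and that each ball of radius $(\log d)^{3/4}$ contains at most one cycle. Then {\rm(P)} holds. If $f$ is a reaction--diffusion network, then {\rm(F)} holds too.
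\item Suppose that the vertices have heights in $\Z/L\Z$, with $L\ge\log d$. Suppose that every edge increases the height by an amount in $\{-B,\dots,J\}$, where $1\le J\le B$. If the edges with increase $J$ are strong and form a permutation of $[d]$, then {\rm(P)} holds.
\end{enumerate}
\end{proposition}

\subsection{Reaction--diffusion networks}
Part (i) covers the Fisher--KPP, Nagumo and Allen--Cahn lattices, and the reaction coefficients may vary from site to site. For \eqref{eq:AC}, the maximum principle gives the bound in Assumption 1(c) for every $T$. Parts (i) and (iii) and Corollary \ref{cor:main} then give the table in Section \ref{sec:intro}.

In a uniformly random $\Delta$-regular graph on $d$ vertices, with $\Delta\ge3$ fixed, all balls of radius $\lfloor\frac15\log_{\Delta-1}d\rfloor$ contain at most one cycle with probability tending to one \cite[Lemma 2.1]{LS}. Hence part (ii) applies for $\Delta\ge4$. The weights $A_{uv}$ may then have arbitrary signs.

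\subsection{Other lattices}
Part (iii) applies to the periodic central-difference discretizations, at fixed mesh width, of the four supervised PDE examples in \cite{Cho}. The height is the first lattice coordinate. We take $J=2$ for the Kuramoto--Sivashinsky equation and $J=1$ for the Burgers, nonlinear Schr\"odinger and two-species reaction--diffusion equations. It also applies to Lorenz-96. For Burgers and Lorenz-96, the cube $\Omega$ must stay a fixed distance from the coordinate hyperplanes.

A periodic Fermi--Pasta--Ulam--Tsingou chain with a uniformly convex polynomial potential is covered as well. We give height $2i$ to the $i$th position and $2i+1$ to its momentum. Its conservation laws make the dictionary linearly dependent on every trajectory, yet Theorem \ref{thm:esr} applies under Assumption 1.

\section{Conclusion}\label{sec:concl}
Under Assumption 1 and the fan condition, the jump in the exhaustive score identifies all equations from one trajectory. For coefficients of order one it needs $\exp(\Theta(\sqrt{\log d}))$ snapshots, and no method has a smaller order. Linear systems and chains need a strictly larger order.

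The results are asymptotic. The constant in our upper exponent grows exponentially with the sparsity, so the bounds do not predict practical sample sizes. Proposition \ref{prop:full} concerns worst-case perturbations of the target and does not describe greedy search under Gaussian noise. For \eqref{eq:AC} with $N=2$, we only know that $\log m^*$ lies between the two orders. It also remains open whether the smaller order is attained with several species or with nonlinear coupling.

\appendix
\section{Collection of Proofs}\label{app}

\subsection{Estimates for the flow}\label{app:flow}
Let $\mathcal B=\{z\in\mathbb C^d:\|z\|_\infty\le B+2\}$ and $\Gamma_{uv}=\sup_{\mathcal B}|\partial_vf_u|$. By Assumption 1, the row and column sums of $\Gamma$ are at most $C$. Also $|f_i|\le C$ and $|\partial_v\operatorname{div}f|\le C$ on $\mathcal B$. Picard iteration gives a constant $\tau_0>0$ such that the flow $\Phi_t(x)$ is holomorphic in $|t|\le\tau_0$, with values in $\mathcal B$, for every $x\in[-B-1,B+1]^d$. In particular, $x(t)$ extends to the complex $\tau_0$-neighborhood of $[0,T]$ with values in $\mathcal B$.

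Choose a constant $\delta\in(0,1]$ such that strong edges satisfy $|\partial_vf_u|\ge\kappa/2$ on the larger cube $\Omega'=x^*+[-\rho-\delta,\rho+\delta]^d$. Choose a constant $\tau\in(0,\min\{T,\tau_0\}]$ such that $\Phi_t(\Omega)\subset\Omega'$ for $0\le t\le\tau$.

Let $\mathcal Q$ be the set of polynomials of degree at most $p$ in at most $s$ variables, with coefficients bounded by $p!$. Write $\|Q\|_\tau=\max_{0\le t\le\tau}|Q(x(t))|$.

\begin{lemma}\label{lem:der}
If $Q\in\mathcal Q$ and $\|Q\|_\tau\le\eps\le1$, then $|\Lie^jQ(x(t))|\le j!\,C^{j+1}\eps^{1/2}$ for all $j\ge0$ and $t\in[0,\tau]$.
\end{lemma}
\begin{proof}
The map $z\mapsto\frac\tau2+\frac\tau4(z+z^{-1})$ sends the unit circle onto $[0,\tau]$. For a constant $\varrho>1$, it sends $1\le|z|\le\varrho^2$ into the neighborhood where $|Q(x(t))|\le C$. By Hadamard's three-circles theorem, $|Q(x(t))|\le C\eps^{1/2}$ on the image of $1\le|z|\le\varrho$. This image contains a $c$-neighborhood of $[0,\tau]$. Since $\Lie^jQ(x(t))$ is the $j$th derivative of $Q(x(t))$, Cauchy's estimate finishes the proof.
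\end{proof}

For $V\subset[d]$, a {\it $V$-fiber} is a subset of $\Omega'$ obtained by fixing the coordinates outside $V$.

\begin{lemma}\label{lem:transfer}
Let $V\ne\emptyset$. Suppose that a Borel set $Z\subset\Omega'$ meets every $V$-fiber in $|V|$-dimensional volume at most $\eta$. Then $\Prob(x(t)\in Z)\le C^{|V|}\eta$ for each $t\in[0,\tau]$.
\end{lemma}
\begin{proof}
Let $x,x'$ lie in one fiber. Their coordinates differ by at most $4$. Gr\"onwall's inequality gives, entry by entry,
\[
|\Phi_{-t'}(x)-\Phi_{-t'}(x')|\le w:=4e^{\tau\Gamma}\mathbf 1_V\qquad(0\le t'\le t).
\]
The column sums of $\Gamma$ give $\|w\|_1\le C|V|$. By Liouville's formula,
\[
\mathcal J(x):=\det\nabla\Phi_{-t}(x)=\exp\Big(-\int_0^t\operatorname{div}f(\Phi_{-t'}(x))\,dt'\Big).
\]
Hence $\mathcal J$ varies on each fiber by a factor of at most $e^{C|V|}$.

Let $Y$ be the union of the fibers that meet $\Phi_t(\Omega)$. Each fiber has volume at least $(2\rho)^{|V|}$. By Fubini's theorem,
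\[
\Prob(x(t)\in Z)\le\frac1{\vol\Omega}\int_{Z\cap Y}\mathcal J\le\frac{C^{|V|}\eta}{\vol\Omega}\int_Y\mathcal J=C^{|V|}\eta\,\frac{\vol\Phi_{-t}(Y)}{\vol\Omega}.
\]
Finally, $\Phi_{-t}(Y)\subset\prod_i[x_i^*-\rho-w_i,\,x_i^*+\rho+w_i]$. So the last ratio is at most $e^{\|w\|_1/\rho}\le C^{|V|}$.
\end{proof}

\subsection{Two algebraic lemmas}
Recall that a monomial order is a well-ordering of the monomials that is preserved by multiplication. It is {\it graded} if it compares total degrees first. A polynomial is {\it monic} if its leading coefficient is one.

For the first lemma, let $f$ have the form \eqref{eq:rd} and let $Q$ be a polynomial in the variables $U$. Let $W$ be a set of vertices with $2\le\dist(U,v)<\infty$ for all $v\in W$. After differentiating, we fix the variables outside $W$ at real values. Then $g=(\partial_wQ)_{w\in U}$ is a fixed vector. We order the monomials $x^a$ in the variables $W$ by total degree, then by $\sum_v\dist(U,v)a_v$, and then lexicographically. This is a graded monomial order.

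\begin{lemma}\label{lem:lead}
Let $v\in W$, $h=\dist(U,v)$ and $j\ge0$. If $\pi_v(g)\ne0$, the leading term of $\partial_v\Lie^{h+j}Q$ is
\[
\pi_v(g)\,\gamma_j\,b_v^j\,x_v^{qj},\qquad\text{where }\ \gamma_j=\prod_{i=1}^j(1+iq)\ge j!\,.
\]
\end{lemma}
\begin{proof}
We work with the formal series $X_i(t)=\sum_j\Lie^jx_i\,t^j/j!$. Give weight $1$ to the variables in $W$, weight $0$ to the other variables, and weight $-q$ to $t$. Integration in $t$ lowers weights by $q$. Since $\Lie$ raises the total degree by at most $q$, all terms of $X_i$ have weight at most $1$. In the equation
\[
X_i=x_i+\int_0^t\phi_i(X_i)+\sum_wA_{iw}\int_0^tX_w ,
\]
the last sum therefore has weight at most $1-q\le0$. This has three consequences.
\begin{itemize}
\item If $i\notin W$, induction on the power of $t$ shows that $X_i$ has weight at most $0$.
\item If $i\in W$, the weight-one part $z_i$ of $X_i$ solves $z_i=x_i+b_i\int_0^tz_i^{q+1}$. Thus $z_i=x_i(1-qb_ix_i^qt)^{-1/q}$.
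\item If $i\in U$, no variable of $f_i$ lies in $W$, so $X_i-x_i$ has negative weight. Hence $(\partial_wQ)(X)$ equals $g_w$ plus terms of negative weight.
\end{itemize}

Let $G_{wv}=\partial_vX_w$. The chain rule and the variational equation give
\begin{gather*}
\sum_{j\ge0}\partial_v\Lie^jQ\,\frac{t^j}{j!}=\sum_{w\in U}(\partial_wQ)(X)\,G_{wv},\\
G=I+\int_0^t\big(A+\operatorname{diag}(\phi_i'(X_i))\big)G .
\end{gather*}
Iterating the second identity writes $G_{wv}$ as a sum over walks from $w$ to $v$ whose steps are edges or loops. An edge multiplies by a constant and integrates, so it lowers the weight by $q$. A loop at $i$ multiplies by $\phi_i'(X_i)$ and integrates, so it does not raise the weight. It preserves the weight only if $i\in W$, and then only through the factor $(q+1)b_iz_i^q$. This factor is divisible by $x_i$ and involves no other state variable.

Every walk from $U$ to $v$ has at least $h$ edges. So the series has weight at most $-qh$, and $\partial_v\Lie^{h+j}Q$ has degree at most $qj$ in the variables $W$. Terms of degree exactly $qj$ come from walks along shortest paths. They involve only $x_v$ and variables that are strictly closer to $U$. Among such monomials, $x_v^{qj}$ is the largest.

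This monomial arises exactly from the walks whose loops are all at $v$. Those loops sum to
\[
\partial_vz_v=(1-qb_vx_v^qt)^{-1-1/q}=\sum_j\gamma_jb_v^jx_v^{qj}\,\frac{t^j}{j!}.
\]
The $h$ edges integrate this series $h$ times. Summing over the paths and over $w\in U$ gives the factor $\pi_v(g)$.
\end{proof}

The second lemma makes no assumption on the lower-order coefficients.

\begin{lemma}\label{lem:vol}
Let $r\ge10$, $K=r^2$, $b\ge1$, $E\ge1$ and $0<\zeta\le1$. Fix a graded monomial order on $\R[x_1,\dots,x_K]$. For every $I\subset[K]$ with $|I|=r$, let $G_I$ be a monic polynomial. Suppose that its leading monomial is nonconstant and involves only variables in $I$, each with exponent at most $E$. Then
\[
Z=\{x\in[-b,b]^K:\ |G_I(x)|\le\zeta\text{ for all }I\}
\]
has volume at most $(4b)^{K+1}\zeta^{r/(4E)}$.
\end{lemma}
\begin{proof}
We may assume $\vol Z>0$. Let $X$ be uniform on $Z$. For a large integer $\Lambda$, let $\mathcal A$ be the set of exponents $a$ with $|a|\le\Lambda$. Let $\mathcal G$ be the Gram determinant of $(X^a)_{a\in\mathcal A}$ in $L^2$. We estimate it in two ways. A bar denotes the average over $\mathcal A$. We use the moments of the simplex:
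\[
\overline{a_i}=\frac\Lambda{K+1},\qquad\lim_{\Lambda\to\infty}\frac{\overline{\|a\|_2^2}}{\Lambda^2}=\frac{2K}{(K+1)(K+2)}<\frac2{r^2}.
\]

\noindent$\bullet$ {\it Lower bound.} Let $\mathsf h_i$ be the differential entropy of $X_i$ given $X_{i+1},\dots,X_K$. Then $\mathsf h_i\le\log2b$ and $\sum_i\mathsf h_i=\log\vol Z$, so all $\mathsf h_i$ are finite.

For every $z\in\mathbb C$ we have $\int_{-b}^b|x-z|^{-1/2}dx\le4\sqrt b$. Let $Y\in[-b,b]$ be a random variable with differential entropy $\mathsf h$. Gibbs' inequality, applied with the density proportional to $|x-z|^{-1/2}$, gives
\begin{equation}\label{eq:gibbs}
\E\log|Y-z|\ge2\mathsf h-\log16b .
\end{equation}
Now let $F$ be monic for the {\it lexicographic} order, with leading monomial $x^a$. For almost every $(x_2,\dots,x_K)$ we can factor
\[
F=F_1(x_2,\dots,x_K)\prod_{l=1}^{a_1}\big(x_1-z_l(x_2,\dots,x_K)\big).
\]
Here $F_1$ is lexicographically monic with leading monomial $x_2^{a_2}\cdots x_K^{a_K}$. Apply \eqref{eq:gibbs} conditionally on $X_2,\dots,X_K$, and repeat with $F_1$. With Jensen's inequality, this yields
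\[
\log\|F(X)\|_{L^2}\ge\E\log|F(X)|\ge\sum_ia_i(2\mathsf h_i-\log16b).
\]
Gram--Schmidt in lexicographic order writes $\mathcal G$ as the product of the squared norms of such polynomials, one for each $a\in\mathcal A$. Therefore
\begin{equation}\label{eq:gramlow}
\frac{\log\mathcal G}{2|\mathcal A|}\ge\frac\Lambda{K+1}\big(2\log\vol Z-K\log16b\big).
\end{equation}

\noindent$\bullet$ {\it Upper bound.} Start from $x^a$. As long as some set $I$ of $r$ variables has all exponents at least $E$, divide by the leading monomial of $G_I$. The process stops after $n_a$ steps at a monomial $x^{a'}$ with fewer than $r$ exponents that are at least $E$. Since $a'\le a$ entrywise, the Cauchy--Schwarz inequality gives $|a'|\le EK+\sqrt r\,\|a\|_2$. Each step lowers the degree by at most $rE$. For large $\Lambda$ it follows that
\[
rE\,\overline{n_a}\ge\Lambda\Big(\frac K{K+1}-\sqrt{\frac2r}\Big)-EK\ge\frac\Lambda2 .
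\]
Let $F_a$ be the product of $x^{a'}$ and the $n_a$ polynomials $G_I$ that were used. It is monic for the graded order, with leading monomial $x^a$, so its degree is at most $\Lambda$. Thus $(F_a)_{a\in\mathcal A}$ arises from $(x^a)_{a\in\mathcal A}$ by a unitriangular change of basis, which preserves $\mathcal G$. On $Z$ we have $|F_a|\le b^\Lambda\zeta^{n_a}$. Hadamard's inequality gives
\begin{equation}\label{eq:gramup}
\frac{\log\mathcal G}{2|\mathcal A|}\le\Lambda\log b+\frac\Lambda{2rE}\log\zeta .
\end{equation}
Comparing \eqref{eq:gramlow} with \eqref{eq:gramup}, we get
\[
\log\vol Z\le(K+1)\log4b+\frac{K+1}{4rE}\log\zeta .
\]
This implies the claim.
\end{proof}

\subsection{Proof for Theorem \ref{thm:ball}}
Put $\lambda_r=e^{-r}$ under (F) and $\lambda_r=r^{-r}$ under (P). We first show that if a polynomial is small along the trajectory, then so is one of its partial derivatives, with high probability.

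\begin{lemma}\label{lem:peel}
There are constants $r_0$ and $C_1$ with the following property. Let $r_0\le r\le R$ be an integer, and let $U\ne\emptyset$ with $|U|\le s$. Then there is $u\in U$ such that
\[
\Prob\big(\|Q\|_\tau\le\eps^8,\ \|\partial_uQ\|_\tau>\eps\big)\le\eps^{r/(16p)}
\]
for all $Q\in\mathcal Q$ in the variables $U$ and all $0<\eps\le\lambda_r^{C_1}$.
\end{lemma}
\begin{proof}
Let $u$ be the vertex in (F), or the vertex $v_0$ in (P). The function $\partial_uQ(x(t))$ is $C$-Lipschitz in $t$. By Lemma \ref{lem:der}, on the event in question there is a time $t$ in a fixed grid of at most $C/\eps$ points for which $x(t)$ lies in
\[
Z=\big\{x\in\Omega':\ |\partial_uQ(x)|\ge\eps/2,\ \ |\Lie^jQ(x)|\le j!\,C^{j+1}\eps^4\text{ for all }j\big\}.
\]
By Lemma \ref{lem:transfer}, it remains to bound the fibers of $Z$.

\medskip\noindent$\bullet$ {\it Under} (P). Let $V=\{v_1,\dots,v_r\}$. Each initial segment $v_0\to\cdots\to v_j$ is the unique shortest path from $U$ to $v_j$. The polynomial $\Lie^jQ$ involves only variables within distance $j$ of $U$, so it does not involve $x_{v_l}$ for $l>j$. Differentiating $\Lie^jQ=\sum_wf_w\,\partial_w\Lie^{j-1}Q$ gives
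\[
\partial_{v_j}\Lie^jQ=\sum_w\partial_{v_j}f_w\cdot\partial_w\Lie^{j-1}Q .
\]
By uniqueness of the path, only $w=v_{j-1}$ contributes. Hence
\[
\partial_{v_j}\Lie^jQ=\partial_uQ\,\prod_{l=1}^j\partial_{v_l}f_{v_{l-1}} .
\]
The factor $\partial_uQ$ is constant on each $V$-fiber. On a fiber that meets $Z$, this derivative therefore has modulus at least $(\kappa/2)^j\eps/2$ everywhere. Given the other coordinates, the $j$th constraint confines $x_{v_j}$ to an interval of length at most $(Cr)^r\eps^3$. Integrating in the order $x_{v_r},\dots,x_{v_1}$ bounds the fiber volume by $(Cr)^{r^2}\eps^{3r}$. The probability is thus at most $\eps^{-1}(Cr)^{r^2}\eps^{3r}$. This is at most $\eps^r$ when $r_0$ and $C_1$ are large.

\medskip\noindent$\bullet$ {\it Under} (F). Let $V$ be as in (F), and fix a $V$-fiber that meets $Z$. On it, $g=(\partial_wQ)_{w\in U}$ is constant and $|g_u|\ge\eps/2$. Choose a set $W\subset V$ of exactly $r^2$ vertices with $|\pi_v(g)|\ge e^{-r}|g_u|$. Fix the coordinates in $V\setminus W$ as well, and let $Z_W\subset\R^W$ be the resulting section of $Z$.

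Put $\ell=\lfloor r/\log r\rfloor$ and
\[
F_j=\frac{\Lie^{\ell+j}Q}{j!\,g_u},\qquad0\le j<r .
\]
These polynomials have degree at most $3pr$. Since $(\ell+j)!/j!\le(2r)^\ell\le C^r$, we have $|F_j|\le C^r\eps^3$ on $Z_W$.

For $v\in W$, let $i=\ell+j-\dist(U,v)$, so that $j\le i\le2r$. By Lemma \ref{lem:lead}, the leading monomial of $\partial_vF_j$ is $x_v^{qi}$. Its coefficient has modulus at least $e^{-r}\kappa^{2r}$.

For $I\subset W$ with $|I|=r$, let $J_I=\det(\partial_vF_j)_{0\le j<r,\,v\in I}$. The $r!$ products in this determinant have pairwise distinct leading monomials. So the largest of them is the leading monomial of $J_I$. It is nonconstant, involves only variables in $I$, and has exponents at most $2qr$. Its coefficient $\theta_I$ satisfies $|\theta_I|\ge C^{-r^2}$. We split $Z_W$ into two parts.

In the first part, $|J_I/\theta_I|\le\eps^r$ for all $I$. Apply Lemma \ref{lem:vol} with $G_I=J_I/\theta_I$, $E=2qr$, $b=B+1$ and $\zeta=\eps^r$. This part has volume at most $C^{r^2}\eps^{r/(8q)}$.

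In the second part, $|J_I/\theta_I|>\eps^r$ for some $I$. Fix such an $I$ and the coordinates outside it. By B\'ezout's theorem, the map $(F_j)_j:\R^I\to\R^r$ takes each value at no more than $(3pr)^r$ points with nonzero Jacobian. By the area formula, the corresponding $r$-dimensional volume is at most
\[
\frac{(3pr)^r\,(2C^r\eps^3)^r}{|\theta_I|\,\eps^r}\le C^{r^2}\eps^{2r}.
\]
Integrating over the other coordinates of $W$, and summing over the at most $2^{r^2}$ sets $I$, only changes $C$.

Finally, we integrate over the coordinates in $V\setminus W$ and apply Lemma \ref{lem:transfer}. Since $|V|\le Br^2$ and $q\le p$, the probability is at most $\eps^{-1}C^{r^2}\eps^{r/(8p)}$. This is at most $\eps^{r/(16p)}$ when $r_0$ and $C_1$ are large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
(i) We claim that there are constants $C_2\ge1$ and $c_2>0$ with
\begin{equation}\label{eq:ind}
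\Prob(\|P\|_\tau\le\eps)\le\eps^{c_2r}\qquad\text{for }r_0\le r\le R\text{ and }\eps\le\lambda_r^{C_2}.
\end{equation}
We use induction on the number of variables of $P$. The constants are adjusted at each of the at most $s$ steps. If there is no variable, then $P=\pm1$ and the probability is zero.

Otherwise, let $U$ be the set of variables of $P$ and take $u$ from Lemma \ref{lem:peel}. Put $\eps_j=\eps^{8^{-j}}$. For $0\le j<p$, apply the lemma to $\partial_u^jP\in\mathcal Q$ with $\eps_{j+1}$ in place of $\eps$. Outside an event of probability at most $p\,\eps_p^{r/(16p)}$, the bound $\|P\|_\tau\le\eps$ implies
\[
\|\partial_u^jP\|_\tau\le\eps_j\le\eps_p\qquad\text{for all }j\le p .
\]
Write $P=\sum_lx_u^lP_l$, where $P_l$ does not involve $x_u$. Taylor's formula gives
\[
P_l=\frac1{l!}\sum_{j=0}^{p-l}\frac{(-x_u)^j}{j!}\,\partial_u^{l+j}P .
\]
Hence $\|P_l\|_\tau\le C\eps_p\le\eps_p^{1/2}$ for all $l$. Some $P_l$ has largest coefficient of modulus one, and it has fewer variables than $P$. Applying the induction hypothesis to it proves \eqref{eq:ind}.

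Now take $\eps=e^{-h}$. Choose $r=\lfloor h/C_2\rfloor$ under (F), and $r=\lfloor h/(C_2\log h)\rfloor$ under (P). This proves (i).

(ii) Let $h=C_3H$ with a large constant $C_3$. Then $h\le R$ for large $d$. The $2k$-sparse vectors with $\|\xi\|_\infty=1$ have a net of mesh $ce^{-h}$ with at most $(Cne^h)^{2k}$ points. Each of them defines a polynomial $P_\xi=\sum_a\xi_ax^a$ in at most $s$ variables. By (i), the probability that $\max_t|P_\xi(x(t))|\le e^{-h}$ for some net point is at most
\[
(Cne^h)^{2k}\exp(-cC_3^2\log d)\le1/d .
\]
Outside this event, $\max_t|P_\xi(x(t))|\ge e^{-h}/2$ for all such $\xi$. The function $P_\xi(x(t))$ is $C$-Lipschitz, so its $L^2$ norm is at least $ce^{-3h/2}$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:esr}}
\begin{proof}
Let $\gamma=e^{-CH}$ be the factor in \eqref{eq:sv}. In both (i) and (ii) we have $M\nu\le1$. Put $\mathbf e=y-Dc_i$. Since $\int|\dot\varphi_l|\le CM$, the definition \eqref{eq:weak} gives
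\[
\|\mathbf e\|\le CM\nu,\qquad\|y\|\le C .
\]
Let $\xi$ be $2k$-sparse. For $t$ in the support of $\varphi_l$, we have $|(D\xi)_l-P_\xi(x(t))|\le C\|\xi\|_\infty/M$. These supports tile $[0,T]$. For large $C_0$, \eqref{eq:sv} therefore gives
\begin{equation}\label{eq:Dsv}
\|D\xi\|\ge\tfrac12\gamma\|\xi\|_\infty .
\end{equation}

(i) For large $C_0$ we have $\|\mathbf e\|\le\gamma\beta/8$. If $S\supset S_i$, then
\[
\|(\Proj_D-\Proj_{D_S})y\|=\|(\Proj_D-\Proj_{D_S})\mathbf e\|\le\|\mathbf e\| .
\]
If $|S|\le k$ and $S\not\supset S_i$, write $\Proj_{D_S}y=D\xi$ with $\xi$ supported in $S$. Then $c_i-\xi$ is $2k$-sparse and has an entry of modulus at least $\beta$. By \eqref{eq:Dsv},
\begin{equation}\label{eq:gap}
\|(\Proj_D-\Proj_{D_S})y\|\ge\|D(c_i-\xi)\|-\|\mathbf e\|\ge\gamma\beta/4 .
\end{equation}
So $S_i$ is the unique minimizer at its level. The least-squares vector $\hat c$ on $S_i$ satisfies $\|D(\hat c-c_i)\|\le\|\mathbf e\|$, and \eqref{eq:Dsv} gives the error bound.

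(ii) These hypotheses imply those of (i). Taking $S=\emptyset$ in \eqref{eq:gap} gives $\|y\|\ge\gamma\beta/4$. Hence
\[
\Theta_j\ge c\gamma\beta\quad(j<|S_i|),\qquad\Theta_j\le\frac C{\gamma\beta M}\le M^{-1/2}\quad(j\ge|S_i|).
\]
The ratio in \eqref{eq:jump} is thus at most $C/(\gamma\beta)$ for $j<|S_i|$, and at most $2$ for $j>|S_i|$. At $j=|S_i|$ it is at least $c\gamma\beta M^{1/2}$. This is the largest value because $M\ge C(\gamma\beta)^{-4}$.

For the last statement, each time interval contains at least $cm^{2/3}$ snapshots. Each average has bias at most $Cm^{-1/3}$ and standard deviation at most $Cm^{-1/3}$. So $\hat x$ has accuracy $m^{-1/4}\le M^{-2}$, except with probability at most $2dm\exp(-cm^{1/6})$. This is at most $1/d$ because $m\ge e^{\sqrt{\log d}}$. Now (ii) applies.
\end{proof}

\subsection{Proof for Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
For large $h$, we sort the functions $x_1,\dots,x_d$ into classes of uniform diameter at most $\eps=e^{-h}$ on $[0,T]$.

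\medskip\noindent$\bullet$ {\it General systems.} Split $[0,T]$ into $C$ intervals of length at most $\tau_0/2$. On each one, expand $x_i$ in powers of $(t-t_0)/\tau_0$, where $t_0$ is the left endpoint. By Appendix \ref{app:flow}, the coefficients are bounded by $C$, and truncation at order $\ell$ has error at most $C2^{-\ell}$. Take $\ell=\lceil3h\rceil$ and round the coefficients to precision $e^{-2h}$. This gives at most $\exp(Ch^2)$ classes.

\medskip\noindent$\bullet$ {\it Affine systems.} Here $x_i$ is entire and $|x_i^{(j)}(0)|\le C^{j+1}$. Truncation at order $\ell=\lceil Ch/\log h\rceil$ has error at most $e^{-2h}$. Rounding as before gives at most $\exp(Ch^2/\log h)$ classes.

\medskip\noindent$\bullet$ {\it Chains.} Again let $\ell=\lceil Ch/\log h\rceil$. For all $|w|\le B\ell$, record $x_{i+w}(0)$ and the coefficients of $f_{i+w}$ as a polynomial in $x_{i+w-B},\dots,x_{i+w+B}$, to precision $e^{-2h}$. There are at most $\exp(Ch^2/\log h)$ records. Suppose that $i$ and $i'$ have the same record, and put
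\[
\delta_j(t)=\max_{|w|\le Bj}|x_{i+w}(t)-x_{i'+w}(t)| .
\]
Then $\delta_j(t)\le Ce^{-2h}+C\int_0^t\delta_{j+1}$ for $j<\ell$, and $\delta_\ell\le2B$. Iterating gives $\delta_0\le Ce^{-2h}+2B(CT)^\ell/\ell!\le\eps$.

\medskip
Take $h=2cH$ with $c$ so small that there are at most $\sqrt d$ classes. By Assumption 1(b), at least $d/B$ vertices have an incoming edge. So one class contains a set $\mathcal C$ of $n_0=\lceil1/\eps\rceil$ such vertices. Fix $j\in\mathcal C$ and an edge $i\to j$. Define $\bar x$ by replacing $x_v$ with $x_j$ for all $v\in\mathcal C$. This is data of accuracy $\eps$.

Let $\omega$ be the random relabeling. Suppose first that the procedure receives the relabeled $\bar x$, or Gaussian snapshots of it. Condition on the values of $\omega$ outside $\mathcal C\setminus\{i\}$. These values determine $\omega(i)$ and the relabeled $\bar x$. The label $\omega(j)$ is then uniform on at least $n_0-1$ values and independent of the data. A correct answer lists $\omega(j)$ among the at most $kp$ variables of equation $\omega(i)$. So the procedure succeeds with probability at most $kp/(n_0-1)\le C\eps$.

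For each $\omega$, the mean vectors of the Gaussian snapshots of $x$ and of $\bar x$ are at Euclidean distance at most $\eps\sqrt{n_0m}$. Their laws are thus within total variation distance $\eps\sqrt{n_0m}/\sigma$. For $m\le e^{cH}=\eps^{-1/2}$, this is at most $C\eps^{1/4}=Ce^{-cH/2}$.
\end{proof}

\subsection{Proof for Proposition \ref{prop:full}}
\begin{proof}
By Assumption 1(b), the equations contain at least $d/B$ distinct nonconstant monomials. Apply the piecewise Taylor approximation of Appendix \ref{app:lower} to their time series $x(t)^a$. They all lie within $Ce^{-cd}$ of one linear space of dimension less than $d/B$. Hence some combination of them, with largest coefficient equal to one, has uniform norm at most $Cde^{-cd}$.

Let $a\in S_i$ carry that coefficient. Integrating against the $\varphi_l$ shows that its column is within $Cde^{-cd}$ of the span of the others. The same holds for $y=Dc_i$. Decreasing $c$ gives the first claim.

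If $D$ has full column rank, move $y$ to a nearby point of that span at which all the other coefficients are nonzero. Then $a$ is the only item with zero least-squares coefficient, and the only item whose removal has zero score.
\end{proof}

\subsection{Proof for Proposition \ref{prop:ex}}
\begin{proof}
Since we may increase $B$, it suffices to check (F) for large $r$ and with $|V|\le Cr^2$. The constants in this check do not depend on $B$.

(i) Note that $2N\le k$. Fix $u_0\in U$. Among the $s$ numbers $\ell=(50N)^j\lceil r^{2/N}\rceil$, $0\le j<s$, choose one such that no point of $U$ has distance in $(\ell,50N\ell]$ from $u_0$. Let $U_0$ consist of the points of $U$ within distance $\ell$ of $u_0$. Since $L$ is much larger than $\ell$, we may use coordinates in $\Z^N$. Let $u\in U_0$ maximize the coordinate sum, and place it at the origin. Let $U_1$ consist of the points of $U_0$ with coordinate sum zero. All $w\in U_0$ satisfy $|w_i|\le2\ell$.

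Take $V=\{8\ell+1,\dots,16\ell\}^N$, so that $|V|\le Cr^2$. For $v\in V$, the nearest points of $U$ are exactly those of $U_1$. Their distance from $v$ is $|v|=\sum_iv_i\le Cr^{2/3}\le r/\log r$. Counting lattice paths gives
\begin{gather*}
\pi_v(g)=\alpha^{|v|}\sum_{w\in U_1}\frac{g_w\,|v|!}{\prod_i(v_i-w_i)!}=\frac{\alpha^{|v|}\,|v|!}{\prod_i(v_i+2\ell)!}\,\Psi(v),\\
\Psi(v)=\sum_{w\in U_1}g_w\prod_i(v_i+2\ell)_{2\ell+w_i},
\end{gather*}
where $(z)_j=z(z-1)\cdots(z-j+1)$. The polynomial $\Psi$ has degree at most $4\ell$ in each variable. Its forward difference of order $2\ell$ in every variable, taken at $(-2\ell,\dots,-2\ell)$, equals $((2\ell)!)^Ng_u$. Hence $|\Psi(z)|\ge4^{-\ell N}|g_u|$ at some $z\in\{-2\ell,\dots,0\}^N$.

We may assume $g_u\ne0$. Consider a nonzero univariate polynomial of degree at most $4\ell$. At least $4\ell$ integers $v_i\in(8\ell,16\ell]$ are at distance at least $1/2$ from all of its roots. For such $v_i$ and each root $\zeta$, we have $|z_i-\zeta|\le37\ell\,|v_i-\zeta|$. Replace the coordinates of $z$ one at a time in this way. We obtain at least $(4\ell)^N\ge r^2$ points $v\in V$ with $|\Psi(v)|\ge(37\ell)^{-4\ell N}|\Psi(z)|$. Since $\ell\le Cr^{2/3}$, these points satisfy
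\[
|\pi_v(g)|\ge e^{-C\ell\log\ell}|g_u|\ge e^{-r}|g_u| .
\]

(ii) Fix $u_0\in U$. There is $u\in U$ at a distance $\varrho\le2(s-1)R$ from $u_0$ such that no point of $U$ has distance in $(\varrho,\varrho+2R]$ from $u_0$. Take a breadth-first spanning tree of the ball of radius $\varrho+2R$ about $u_0$. At most one edge of the ball is not in this tree.

At least three edges at $u$ do not lead to its parent. Each endpoint of the extra edge rules out at most one of them. So some child of $u$ has a subtree that contains no endpoint of the extra edge. This subtree contains no point of $U$, and it is joined to the rest of the ball only through $u$. Each of its vertices inside the ball's boundary has at least three children.

Let $v$ lie in this subtree at depth $j\le R$ below $u$. A path of length at most $R$ that ends at $v$ stays in the ball. If it starts in $U$, it must pass through $u$. Thus the tree path is the unique shortest path from $U$ to $v$, which proves (P). For (F), let $V$ consist of $r^2$ vertices at depth $j=1+\lceil\log_3r^2\rceil$. Then $|\pi_v(g)|\ge\kappa^j|g_u|\ge e^{-r}|g_u|$ for all $v\in V$.

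(iii) For large $d$ we have $2BR<L/s$. So there is $u\in U$ such that none of the $2BR$ heights following that of $u$ is taken in $U$. Starting from $v_0=u$, follow the edges with increase $J$ for $R$ steps, ending at $v_R$.

Consider any path of length at most $R$ from some $u'\in U$ to $v_R$. Its total increase $I$ lies in $[-BR,JR]$. The height of $u'$ exceeds that of $u$ by $JR-I\in[0,2BR]$ modulo $L$. By the choice of $u$, this forces $I=JR$. So the path has $R$ steps, each with increase $J$. These edges form a permutation, so the path is the one we chose.
\end{proof}

\end{document}
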